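# An SQP Method for Weakly Singular Hammerstein Control Problems with Vanishing Control Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the SQP method for a scalar, control-affine, weakly singular Hammerstein equation with control bounds. The weight $\lambda$ of the quadratic control cost may be zero. For kernels of Abel type and smooth coefficients of the control, we prove local R-quadratic convergence under a strict sign condition of Legendre type and a second order condition in a weak norm. States converge uniformly, and controls and multipliers converge in every $L_r$, $r<\infty$. The one-step estimate is quadratic up to a logarithm, and its constants do not depend on $\lambda$. Singular arcs and arbitrary active sets are admitted. For $\lambda>0$ we also obtain Q-quadratic convergence for general kernels, without the sign condition. In both cases quadratic growth can replace the second order condition if the subproblems are localized.

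**AMS subject classification.** 49M15, 49K21, 45D05, 26A33.

**Keywords.** Sequential quadratic programming, weakly singular integral equations, singular controls, Tikhonov regularization, Kato's inequality.

## 1. Introduction

Local convergence proofs for sequential quadratic programming (SQP) in optimal control usually rest on a term $\lambda\int u^2$, $\lambda>0$, in the objective. It makes $L_2$-coercivity possible, and it gives a projection formula by which estimates in $L_2$ are lifted to $L_\infty$. For ordinary differential equations see ALT and MALANOWSKI [1]. For weakly singular Hammerstein equations, ALT, SONTAG and TRÖLTZSCH [2, Theorems 4.6 and 5.1] proved local quadratic convergence for $\lambda>0$, assuming that the second variation is $L_2$-coercive in all directions.

The coercivity assumption has since been weakened. TRÖLTZSCH [19] and HOPPE and NEITZEL [13] take strongly active constraints into account. CASAS and MATEOS [6] need only the no-gap second order condition and strict complementarity, and they start from an $L_2$-neighbourhood. In finite dimensions, BONNANS [4] showed that strict complementarity can be dropped. FENG and ZHANG [11] estimate the radius of convergence under $L_2$-coercivity. The estimates in these function space results depend on a positive control cost or on an $L_2$-coercivity constant.

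For $\lambda=0$, the results known to us use the structure of the optimal control. Newton methods for bang-bang controls are treated by PREININGER, SCARINCI and VELIOV [17] and by D. and G. WACHSMUTH [20]; see also the survey [15]. DOMÍNGUEZ CORELLA and G. WACHSMUTH [9] showed that the usual strong subregularity of the optimality system in $L_1$ forces the control to be bang-bang. For singular arcs of ordinary differential equations, ARONNA, BONNANS and MARTINON [3] and FELGENHAUER [10] study Newton-type methods for a given finite sequence of arcs.

Here we extend the theorem of [2] to $\lambda\ge0$, without any assumption on the arcs of the control. We require a kernel with leading part $(t-s)^{-\alpha}$, smooth coefficients of $u$, and the sign condition $b_uH_{xu}>0$ where the switching function is small. Here $b$ is the nonlinearity of the equation and $H$ the Hamiltonian. Coercivity is needed only in the $L_1$-norm of the primitive of the control. If the subproblems are localized, quadratic growth in this norm is enough.

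The errors then satisfy $e_{k+1}\le Ce_k^2\log(2+1/e_k)$, with $C$ independent of $\lambda$, in a norm that dominates the $L_1$-norm of the control. This gives $e_k\le\vartheta^{2^k}$ with $\vartheta<1$, the rate of [2, Theorem 5.1]. The initial control need only be weakly close to the solution, while the initial state must be the image of a bounded function under the integral operator. An example shows that the sign condition cannot be relaxed to $b_uH_{xu}\ge0$. We do not know whether the logarithm can be removed. For $\lambda>0$ and the general data of [2], the same proof gives an estimate without logarithm, which contains the theorem of [2].

As in [2], we view an SQP step as a right hand side perturbation of a linear optimality system. The new ingredient is a substitute for the projection formula. The state and adjoint equations together contribute a Riesz potential to the switching function. We invert it by a fractional Laplacian and apply the inequality of KATO [16] in its nonlocal form (cf. CÓRDOBA and CÓRDOBA [8]). This argument is modelled on the $L_1$-estimates of BREZIS and STRAUSS [5] for semilinear equations.

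## 2. The Optimal Control Problem

Let $U^{\rm ad}=\{u\in L_\infty(0,T):|u|\le1\text{ a.e.}\}$. The problem is

$$\text{(P)}\qquad\text{minimize }\int_0^T\{\varphi(t,x,u)+\lambda u^2\}\,dt$$

subject to $u\in U^{\rm ad}$ and

$$x(t)=\int_0^tk(t,s)\,b(s,x(s),u(s))\,ds.\tag{2.1}$$

The following assumptions hold throughout. They are implied by those of [2].

**(A1)** $\lambda\ge0$, $\varphi=\varphi_1(t,x)+\varphi_2(t,x)u$ and $b=b_1(t,x)+b_2(t,x)u$. The real functions $\varphi_i,b_i$ are measurable in $t$ and twice differentiable in $x\in\mathbb R$.

**(A2)** These functions and their first two $x$-derivatives are bounded and Lipschitz in $x$, uniformly in $t$. For $\varphi_i$ this is required only on bounded sets of $x$.

**(A3)** $k$ is continuous on $D=\{0\le s<t\le T\}$, and $|k(t,s)|\le C(t-s)^{-\alpha}$ with $\alpha\in(0,1)$.

To dispense with the control cost we shall use a further assumption.

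**(A4)** $\varphi_2,b_2\in C^4([0,T]\times\mathbb R)$, and $k(t,s)=(t-s)^{-\alpha}+k_1(t,s)$, where $k_1\in C^1(D)$ and
$$|k_1|+(t-s)|\nabla k_1|\le C(t-s)^{\kappa-\alpha}\quad\text{for some }\kappa\in(0,\alpha).$$

A constant factor in $k$ can be moved into $b$. Thus the kernel of a Caputo equation is admitted. So is the kernel $(t-s)^{-1/2}\sum_{n\in\mathbb Z}e^{-n^2/(t-s)}$ of Neumann boundary control of the one-dimensional heat equation.

We write $L_r=L_r(0,T)$, with norm $\|\cdot\|_r$, and $(f,g)=\int_0^Tfg\,dt$. Put $\gamma=1-\alpha$, and fix $p\in(1/\gamma,\infty)$ with conjugate exponent $p'$. Let $K$ be the integral operator in (2.1), and $(K^*y)(t)=\int_t^Tk(s,t)y(s)\,ds$. We use a norm of Kato type and a weak norm,

$$N(v)=\sup_{0\le t\le T}\int_0^T|t-s|^{-\alpha}|v(s)|\,ds,\qquad |v|_*=\int_0^T\Big|\int_0^tv(s)\,ds\Big|\,dt.$$

With generic constants $C$,

$$|v|_*\le C\|v\|_1\le CN(v)\le C\|v\|_p,\qquad \|Kv\|_\infty+\|K^*v\|_\infty\le CN(v).\tag{2.2}$$

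On $U^{\rm ad}$, the norm $|\cdot|_*$ metrizes the weak-$*$ topology.

Extend $k$ by zero for $s>t$. By Vitali's theorem, $t\mapsto k(t,\cdot)$ and $t\mapsto k(\cdot,t)$ are continuous into $L_{p'}$. Hence $K,K^*:L_p\to C[0,T]$ are compact, and by duality $K$ is compact in $L_1$. For multiplication operators $\beta$ from a bounded subset of $L_\infty$, the Neumann series gives

$$\|(\mathrm{Id}-K\beta)^{-1}\|_{L_r\to L_r}+\|(\mathrm{Id}-K^*\beta)^{-1}\|_{L_r\to L_r}\le C,\qquad1\le r\le\infty;\tag{2.3}$$

cf. [2, Lemma 6.3].

The Hamiltonian without the control cost is $H(t,x,u,q)=\varphi+qb$. For a triple $w=(x_w,u_w,y_w)\in C[0,T]\times U^{\rm ad}\times L_\infty$ of state, control and multiplier, put $q_w=K^*y_w$ and

$$a=b_u,\qquad\beta=b_x,\qquad c=H_{xu},\qquad h=H_{xx},$$

all evaluated at $(t,x_w,u_w,q_w)$. The second variation at $w$ is

$$Q_w(v)=(hz,z)+2(cz,v)+2\lambda\|v\|_2^2,\qquad z=K(\beta z+av).\tag{2.4}$$

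For $u\in U^{\rm ad}$ let $w(u)=(x_u,u,y_u)$, where $x_u$ solves (2.1) and $y_u=H_x(x_u,u,K^*y_u)$. The functions $x_u,y_u$ are uniformly bounded. Let $J(u)$ be the reduced objective. By the implicit function theorem in $L_\infty$, $J$ is twice continuously differentiable, with gradient $H_u+2\lambda u$ and second variation $Q_{w(u)}$. By compactness of $K$ and (2.3), $J(u)-\lambda\|u\|_2^2$ is weakly continuous on $U^{\rm ad}$.

Fix $u_0\in U^{\rm ad}$ and $w_0=w(u_0)$. The index $0$ marks quantities at $w_0$. We suppose that the switching function $\sigma_0=H_u(x_0,q_0)$ satisfies the *first order condition*

$$(\sigma_0+2\lambda u_0)(u-u_0)\ge0\quad\text{a.e., for all }u\in U^{\rm ad}.\tag{2.5}$$

Put $U_\rho=\{u\in U^{\rm ad}:\|u-u_0\|_1\le\rho\}$. We work with either of two *second order conditions*, in which $\delta,\rho_0>0$.

**(QG)** $J(u)\ge J(u_0)+\delta|u-u_0|_*^2$ for all $u\in U_{\rho_0}$.

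**(SSC$_*$)** $Q_0(v)\ge\delta|v|_*^2$ for all $v\in L_\infty$.

The condition (SSC) of [2] amounts to $Q_0(v)\ge\delta\|v\|_2^2$. It implies (SSC$_*$), and it cannot hold for $\lambda=0$, since $Q_0$ is then weakly continuous. For $\lambda>0$, positivity of $Q_0$ on the critical cone gives quadratic growth in $L_2$ (see [7]), and hence (QG).

We also assume one of two *conditions of Legendre type*.

**(L1)** $\lambda>0$.

**(L2)** (A4) holds, and there is $\mu>0$ such that $a_0c_0\ge\mu$ on $E=\{t:|\sigma_0(t)|\le2\lambda+\mu\}$.

For $\lambda=0$, the inequality in (L2) only says that $b_uH_{xu}>0$ at the zeros of $\sigma_0$. If both (L1) and (L2) hold, either may be chosen.

It remains to define the set $W$ of iterates, the error $e$ and a modulus $\omega$. Let
$$d(w)=\|x_w-x_0\|_\infty+\|q_w-q_0\|_\infty.$$
Under (L1) we put
$$W=C[0,T]\times U^{\rm ad}\times L_\infty,\qquad e(w)=d(w)+N(u_w-u_0),\qquad\omega(r)=r.$$
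Under (L2), $K$ is injective (Lemma 6.3). With $g_0=b(x_0,u_0)$ we put

$$\begin{gathered}W=\{(Kg_w,u_w,y_w):u_w\in U^{\rm ad},\ \|g_w\|_\infty\le M,\ \|y_w\|_\infty\le M\},\\
e(w)=d(w)+N(u_w-u_0)+N(g_w-g_0)+N(y_w-y_0),\\ \omega(r)=r\log(2+1/r),\qquad\omega(0)=0.\end{gathered}$$

Here $M$ is any fixed number not smaller than the bound $M_0$ of Section 3. In both cases $\omega$ is increasing and concave, and $\omega(r)\ge r/2$. The neighbourhoods of $w_0$ are

$$W_\varepsilon=\{w\in W:d(w)+|u_w-u_0|_*\le\varepsilon\},\qquad0<\varepsilon\le1.$$

Note that $e$ is bounded on $W_1$. Subtracting the equations for $w(u)$ and $w_0$ and using (2.3), we find, with $v=u-u_0$,

$$d(w(u))\le C(\|K(a_0v)\|_\infty+\|K^*(c_0v)\|_\infty),\qquad e(w(u))\le CN(v)\le C\|v\|_1^{1/p}.\tag{2.6}$$

*Under (L2), all constants and radii in Sections 3 and 4 and in Theorem 5.1 depend only on $T,k,\varphi_i,b_i,p,M,\mu,\delta$ and on explicitly named parameters. They do not depend on $\lambda$ or otherwise on $u_0$.* Under (L1) they may depend on $\lambda$.

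## 3. Stability of the quadratic subproblems

Let $w\in W_1$, and abbreviate $d=d(w)$, $e=e(w)$. Up to an additive constant, the subproblem of [2] is

$$\text{(QP)}_w\qquad\begin{aligned}\text{minimize }\ F_w(u)={}&(\varphi_x,x-x_w)+(\varphi_u,u-u_w)+\lambda\|u\|_2^2\\&+\tfrac12(h(x-x_w),x-x_w)+(c(x-x_w),u-u_w)\end{aligned}$$

over $u\in U^{\rm ad}$, where $x=x^+$ is given by the first line of

$$\begin{aligned}x^+&=Kg^+,&g^+&=b+\beta(x^+-x_w)+a(u-u_w),\\
q^+&=K^*y^+,&y^+&=H_x+h(x^+-x_w)+c(u-u_w)+\beta(q^+-q_w),\\
&&\sigma^+&=H_u+c(x^+-x_w)+a(q^+-q_w).\end{aligned}\tag{3.1}$$

All data are evaluated at $w$. For every $u\in U^{\rm ad}$ these equations define a triple $w^+=(x^+,u,y^+)$. By (2.3), the functions $g^+,y^+$, as well as $b(x_u,u)$ and $y_u$, are bounded by a constant $M_0$ that depends only on $T,k,\varphi_i,b_i$. Hence $w^+$ and $w(u)$ belong to $W$.

The quadratic functional $F_w$ has gradient $\sigma^++2\lambda u$ and second variation $Q_w$. It is weakly lower semicontinuous, so it attains its minimum on $U^{\rm ad}$ and on each $U_\rho$. We call $u$ *stationary* if $(\sigma^++2\lambda u)(\tilde u-u)\ge0$ a.e. for all $\tilde u\in U^{\rm ad}$. Stationary points satisfy

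$$(\sigma^++2\lambda u)(u-u_0)\le0\quad\text{a.e.}\tag{3.2}$$

So do the minimizers on $U_\rho$, because $u-\theta1_A(u-u_0)\in U_\rho$ for all measurable $A$ and $\theta\in[0,1]$.

**Lemma 3.1** *For every $\theta>0$ there are $\varepsilon>0$ and $C_\theta$ such that, for $w\in W_\varepsilon$ and $v\in L_\infty$,*

$$\|K(av)\|_\infty+\|K^*(cv)\|_\infty\le\theta\|v\|_\infty+C_\theta|v|_*,\tag{3.3}$$
$$|Q_w(v)-Q_0(v)|\le\theta N(v)^2.\tag{3.4}$$

*Proof.* The functions $x_0,q_0$ lie in a compact subset of $C[0,T]$ that is independent of $u_0$ and $\lambda$. So $a_0,c_0$ and the derivatives $b_{xu},H_{xxu}$ at $w_0$ lie in a fixed compact subset of $L_\infty$. The functions $k(t,\cdot)a_0$ and $k(\cdot,t)c_0$ therefore lie in a compact subset of $L_1$. Since $\|a-a_0\|_\infty+\|c-c_0\|_\infty\le Cd$, Lemma 6.1 gives (3.3).

For (3.4) let $N(v)=1$, and let $z,z_0$ be as in (2.4). Then

$$z-z_0=K\{\beta(z-z_0)+(\beta-\beta_0)z_0+(a-a_0)v\},$$
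$$\beta-\beta_0=b_{xu}(u_w-u_0)+O(d),\qquad h-h_0=H_{xxu}(u_w-u_0)+O(d).$$

The function $z_0$ lies in $\{Kf:N(f)\le C\}$. This set is bounded in $L_\infty$ and relatively compact in $L_1$, hence also in $L_p$. Thus $k(t,\cdot)b_{xu}z_0$ and $H_{xxu}z_0^2$ lie in a compact subset of $L_1$. By Lemma 6.1, their integrals against $u_w-u_0$ tend to zero uniformly as $\varepsilon\to0$. So $((h-h_0)z_0,z_0)$ and, by (2.3), $\|z-z_0\|_\infty$ tend to zero uniformly. This proves (3.4). □

**Lemma 3.2** *Let $u\in U^{\rm ad}$. The differences $v=u-u_0$, $\xi=x^+-x_0$, $\eta=q^+-q_0$, $\zeta=\sigma^+-\sigma_0$ satisfy*

$$\xi=K(\beta\xi+av+r_1),\qquad\eta=K^*(\beta\eta+h\xi+cv+r_2),\qquad\zeta=c\xi+a\eta+r_3.\tag{3.5}$$

*The arguments of $K$ and $K^*$ equal $g^+-g_0$ and $y^+-y_0$. The functions $r_i$ do not depend on $u$, and*

$$|r_1|+|r_2|\le Cd\,(d+|u_w-u_0|),\qquad|r_3|\le Cd^2.\tag{3.6}$$

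*If $u$ satisfies (3.2), then*

$$v(\zeta+2\lambda v)\le0\quad\text{a.e.}\tag{3.7}$$

*Proof.* Subtract $g_0,y_0,\sigma_0$ from (3.1). This gives (3.5), where $r_1,r_2,r_3$ are the Taylor remainders
$$G(x_w,u_w,q_w)+G'(x_w,u_w,q_w)(x_0-x_w,u_0-u_w,q_0-q_w)-G(x_0,u_0,q_0)$$
of $G=b,H_x,H_u$. Each $G$ is affine in $u$, with coefficients of class $C^{1,1}$ in $(x,q)$, and $H_u$ does not contain $u$. This yields (3.6). Subtracting (2.5) from (3.2) gives (3.7). □

By (2.2) and (2.3), every solution of (3.5), with arbitrary bounded $v$ and $r_i$, satisfies

$$\|\xi\|_\infty+\|\eta\|_\infty+\|\zeta\|_\infty\le C\{\|K(av)\|_\infty+\|K^*(cv)\|_\infty+N(r_1)+N(r_2)+\|r_3\|_\infty\}.\tag{3.8}$$

For the remainders of Lemma 3.2, the last three terms are at most $Cde$.

**Lemma 3.3** *There is a constant $C_1$ with the following property. For every $\theta>0$ there are $\varepsilon,\rho_1>0$ such that*

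$$\delta|v|_*^2\le\theta N(v)^2+C_1\,de\,N(v),\qquad v=u-u_0,\tag{3.9}$$

*holds for $w\in W_\varepsilon$ in each of the following cases:*

*(a) (QG) holds, $\rho\le\min(\rho_0,\rho_1)$, and $u$ minimizes $F_w$ on $U_\rho$;*

*(b) (SSC$_*$) holds, and $u\in U^{\rm ad}$ satisfies (3.2).*

*Proof.* Let $\sigma^\circ$ be the function $\sigma^+$ that belongs to the control $u_0$. By (3.8), $\|\sigma^\circ-\sigma_0\|_\infty\le Cde$. Hence $|(\sigma^\circ-\sigma_0,v)|\le C_1de\,N(v)$. Choose $\varepsilon$ by Lemma 3.1.

(a) For some $\tilde u$ on the segment from $u_0$ to $u$,

$$\begin{aligned}\delta|v|_*^2\le J(u)-J(u_0)&=(\sigma_0+2\lambda u_0,v)+\tfrac12Q_{w(\tilde u)}(v),\\0\ge F_w(u)-F_w(u_0)&=(\sigma^\circ+2\lambda u_0,v)+\tfrac12Q_w(v).\end{aligned}$$

By (2.6), $w(\tilde u)\in W_\varepsilon$ if $\rho_1$ is small. Subtract the two lines, and apply (3.4) to $w$ and to $w(\tilde u)$.

(b) By (3.4),

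$$Q_w(v)\ge\delta|v|_*^2-\theta N(v)^2\qquad\text{for all }w\in W_\varepsilon,\ v\in L_\infty.\tag{3.10}$$

The claim follows, since (3.2) and (2.5) give
$$0\ge(\sigma^++2\lambda u,v)=(\sigma^\circ+2\lambda u_0,v)+Q_w(v)\ge(\sigma^\circ-\sigma_0,v)+Q_w(v).\qquad□$$

## 4. Perturbations of the right hand side

To use (3.9), we must bound $N(v)$ by $|v|_*$ and the perturbations. We do this for arbitrary bounded solutions of (3.5), (3.7).

**Lemma 4.1** *Assume (L1), and put $R=N(r_1)+N(r_2)+\|r_3\|_\infty$. If $\varepsilon$ is small and $w\in W_\varepsilon$, then (3.5) and (3.7) imply $\|v\|_\infty\le C(|v|_*+R)$.*

*Proof.* By (3.7), $2\lambda|v|\le|\zeta|$. Combine this with (3.8) and with (3.3) for a small $\theta$. □

Under (L2) we work on the real line. Functions in $L_\infty(0,T)$ are extended by zero unless stated otherwise. Let $\Omega=(-2,T+2)$, and fix $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$ and $\chi=1$ on $[-1,T+1]$. With $\psi_t(s)=\chi(s)|t-s|^{-\alpha}$, put

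$$N_r(f)=\sup_{0\le t\le T}\Big(\int_{\mathbb R}\psi_t|f|^r\Big)^{1/r},\qquad\langle f\rangle_r=\Big(\int_{\mathbb R}\frac{|f(s)|^r\,ds}{(1+|s|)^{1+\gamma}}\Big)^{1/r}.$$

Then $N=N_1$ extends the earlier norm, and $N(f)\le CN_r(f)\le C\langle f\rangle_{pr}$. Let $\mathcal H$ be the Hilbert transform, and define

$$I_+f(t)=\int_{-\infty}^t\frac{f(s)\,ds}{(t-s)^\alpha},\qquad I_-f(t)=\int_t^\infty\frac{f(s)\,ds}{(s-t)^\alpha},$$
$$\Lambda_nf(t)=c_\gamma\int_{|t-s|>1/n}\frac{f(t)-f(s)}{|t-s|^{1+\gamma}}\,ds,\qquad B(f,g)(t)=c_\gamma\int_{\mathbb R}\frac{(f(t)-f(s))(g(t)-g(s))}{|t-s|^{1+\gamma}}\,ds.$$

The constant $c_\gamma>0$ is chosen so that $\Lambda=\lim\Lambda_n$ has the Fourier symbol $|\varpi|^\gamma/(2\Gamma(\gamma)\cos\frac{\pi\gamma}2)$. Put $m=\tan\frac{\pi\gamma}2$.

Let $\mathcal A$ consist of the bounded, $\gamma$-Hölder continuous functions $f$ on $\mathbb R$ for which $\Lambda_nf$ converges in $L_2(\Omega)$ to a limit $\Lambda f\in\bigcap_{r<\infty}L_r(\Omega)$. We set
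$$\|f\|_{\mathcal A}=\sup_{\mathbb R}|f|+N(\Lambda f).$$
A *bounded family* in $\mathcal A$ is a set on which the supremum, the Hölder constant and each norm $\|\Lambda f\|_{L_r(\Omega)}$, $r<\infty$, are bounded.

By Lemma 6.3,

$$K=I_+(\mathrm{Id}+S_+),\qquad K^*=I_-(\mathrm{Id}+S_-),\tag{4.1}$$

where $S_\pm$ are weakly singular integral operators on $[0,T]$. We use these formulas to extend $x_w,q_w,x_0,q_0,\xi,\eta$ to $\mathbb R$. This does not change their suprema, nor those of their differences. We extend $\varphi_2,b_2$ by replacing $t$ with its projection $\hat t$ onto $[0,T]$. Then $a$ and $c$ are defined on $\mathbb R$. By Lemma 6.5 they form a bounded family in $\mathcal A$ as $w$ ranges over $W_1$.

**Theorem 4.2** *Assume (A4). Let $w\in W_1$, $v,r_1,r_2\in L_\infty$ and $r_3\in\mathcal A$, and put*
$$R=\sum_{i=1,2}\{N(r_i)+N(\mathcal Hr_i)\}+\|r_3\|_{\mathcal A}.$$
*Suppose that (3.5) and (3.7) hold with some $\lambda\ge0$, and that $ac\ge\mu/2$ a.e. on $\{v\ne0\}$. Then*

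$$N(v)\le C(|v|_*+R).\tag{4.2}$$

*Proof.* Call a quantity *of lower order* if, for every $\theta>0$, it is bounded by $\theta N(v)+C_\theta(|v|_*+R)$. It suffices to show that $N(v)$ itself is of lower order.

*Step 1.* By (3.8), $\|\xi\|_\infty+\|\eta\|_\infty\le C(N(v)+R)$. By Lemma 6.1, $|av|_*$ and $|cv|_*$ are of lower order. Lemma 6.2 then shows that, for some fixed $r>1$, the same holds for
$$\|K(av)\|_1,\qquad\|K^*(cv)\|_1,\qquad N_r(S_+(av)),\qquad N_r(S_-(cv)).$$
By (2.3) in $L_1$, first $\|\xi\|_1$ and then $\|\eta\|_1$ are of lower order. Now (6.2) yields that

$$\langle\xi\rangle_l\text{ and }\langle\eta\rangle_l\text{ are of lower order for each }l<\infty.\tag{4.3}$$

*Step 2.* By (4.1), $\xi=I_+(av+r_1+f_1)$ and $\eta=I_-(cv+r_2+f_2)$. Here $f_1,f_2$ vanish outside $[0,T]$, and on $[0,T]$

$$f_1=\beta\xi+S_+(\beta\xi+av+r_1),\qquad f_2=\beta\eta+h\xi+S_-(\beta\eta+h\xi+cv+r_2).$$

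Lemma 6.2 gives in particular $N_r(S_\pm f)\le CN(f)$. So Step 1 shows that $N_r(f_i)$ is of lower order. By Lemma 6.4, so is $N(\mathcal Hf_i)$. From (6.3) we obtain

$$\Lambda\xi=\tfrac12\{av+m\mathcal H(av)\}+G_1,\qquad\Lambda\eta=\tfrac12\{cv-m\mathcal H(cv)\}+G_2,\tag{4.4}$$

with $N(G_1)$ and $N(G_2)$ of lower order.

*Step 3.* The formula $\zeta=c\xi+a\eta+r_3$ extends $\zeta$ to an element of $\mathcal A$. By (4.4) and the product rule (6.5), we have $\Lambda\zeta=acv+G$ on $\Omega$, where

$$\begin{aligned}G={}&\tfrac m2\{c\mathcal H(av)-a\mathcal H(cv)\}+\xi\Lambda c+\eta\Lambda a\\&-B(c,\xi)-B(a,\eta)+cG_1+aG_2+\Lambda r_3.\end{aligned}$$

We claim that $N(G)$ is of lower order. This is clear for the last three terms.

In the first term the singularities cancel. The expression in braces is an integral operator applied to $v$, and its kernel satisfies

$$\Big|\frac{c(t)a(s)-a(t)c(s)}{\pi(t-s)}\Big|\le C|t-s|^{\gamma-1}.$$

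For $w\in W_1$ these kernels are equicontinuous away from the diagonal. Hence Lemma 6.2 applies.

Next, $N(\xi\Lambda c)\le C\langle\xi\rangle_{2p}\|\Lambda c\|_{L_{2p}(\Omega)}$, which is of lower order by (4.3).

Finally, for $0<\tau<1$ and $t\in\Omega$, the Hölder continuity of $c$ gives

$$|B(c,\xi)(t)|\le C\int_{|s|<\tau}\frac{|\xi(t+s)-\xi(t)|}{|s|}\,ds+C_\tau(|\xi(t)|+\langle\xi\rangle_1).$$

By (6.4) and Step 2, $N(\xi(\cdot+s)-\xi)\le C|s|^\gamma(N(v)+R)$. Therefore

$$N(B(c,\xi))\le C\tau^\gamma(N(v)+R)+C_\tau\langle\xi\rangle_p.$$

Since $\tau$ is arbitrary, this is of lower order. The terms $\eta\Lambda a$ and $B(a,\eta)$ are estimated in the same way, and the claim follows.

*Step 4.* By (3.7), $v\zeta\le0$ a.e. This is the only consequence of (3.7) that we use, and it does not involve $\lambda$. On $\mathbb R$ put $\varsigma=-\operatorname{sign}v$ where $v\ne0$, and $\varsigma=\operatorname{sign}\zeta$ elsewhere. Then $|\varsigma|\le1$ and $\varsigma\zeta=|\zeta|$ a.e. Hence, for a.e. $t$ and all $s$,

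$$|\zeta(t)|-|\zeta(s)|\le\varsigma(t)(\zeta(t)-\zeta(s)).$$

Integration gives Kato's inequality $\Lambda_n|\zeta|\le\varsigma\Lambda_n\zeta$. Its right side converges in $L_2(\Omega)$ to $\varsigma\Lambda\zeta=-ac|v|+\varsigma G$. Lemma 6.6 yields

$$\int\psi_t\,ac\,|v|\le\int\psi_t|G|+C\langle\zeta\rangle_1,\qquad0\le t\le T.$$

Thus $\frac\mu2N(v)\le N(G)+C\langle\zeta\rangle_1$. The right side is of lower order by Step 3 and (4.3). □

**Lemma 4.3** *For $w\in W_1$, the remainders of Lemma 3.2 satisfy $R\le Cd\,\omega(e)$. Here $R$ is as in Lemma 4.1 under (L1), and as in Theorem 4.2 under (L2).*

*Proof.* Under (L1) this follows from (3.6). Assume (L2). For $i=1,2$ we have $\|r_i\|_\infty\le Cd$ and $N(r_i)\le Cde$. So Lemma 6.4 gives $N(\mathcal Hr_i)\le Cd\,\omega(e)$.

Put $z_1=x_w-x_0$ and $z_2=q_w-q_0$. By (4.1), each has the form $I_\pm f$ with $\|f\|_\infty\le C$ and $N(f)\le Ce$. Lemmas 6.3–6.5 give
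$$\sup_{\mathbb R}|z_i|\le d,\qquad\|z_i\|_{\mathcal A}\le C\omega(e).$$
The Taylor remainder $r_3$ is defined on $\mathbb R$ by the extended data, and

$$r_3=\sum_{i,j=1}^2\Phi_{ij}(\hat t,x_0,q_0,x_w,q_w)\,z_iz_j.$$

The functions $\Phi_{ij}$ are of class $C^2$ by (A4). By Lemma 6.5, the coefficients in this sum form a bounded family in $\mathcal A$. Two applications of Lemma 6.7 give $\|r_3\|_{\mathcal A}\le Cd\,\omega(e)$. □

**Lemma 4.4** *Assume (L1) or (L2). There are $\theta_0,\varepsilon_0>0$ and $\nu\ge2$ with the following property. If $w\in W_{\varepsilon_0}$, and $u\in U^{\rm ad}$ satisfies (3.2) and (3.9) with $\theta\le\theta_0$, then $e(w^+)\le\nu d\,\omega(e)$. Moreover, $\|u-u_0\|_\infty\le Cde$ under (L1). Under (L2), $u=u_0$ a.e. outside $E$, and $ac\ge\mu/2$ on $E$.*

*Proof.* Assume first (L2). Since $|v|\le2$, (3.9) gives $|v|_*^2\le C(\theta_0+\varepsilon_0)$. By (3.8) and (3.3), we can therefore choose $\theta_0,\varepsilon_0$ so small that $\|\zeta\|_\infty\le\mu$.

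Where $\sigma_0>2\lambda+\mu$, we have $u_0=-1$ by (2.5), and $\sigma^++2\lambda u>0$. So (3.2) forces $v=0$ there. The set $\{\sigma_0<-2\lambda-\mu\}$ is treated in the same way. On $E$ we have $ac\ge\mu-Cd\ge\mu/2$ for small $\varepsilon_0$. Hence Theorem 4.2 applies. Under (L1) we use Lemma 4.1 instead.

In both cases Lemma 4.3 gives $N(v)\le C_0(|v|_*+d\,\omega(e))$. With (3.9),

$$N(v)^2\le\frac{2C_0^2}{\delta}\{\theta_0N(v)^2+C_1de\,N(v)\}+2C_0^2d^2\omega(e)^2.$$

Take $\theta_0\le\delta/(4C_0^2)$. Since $e\le2\omega(e)$, it follows that $N(v)\le Cd\,\omega(e)$. By Lemma 3.2 and (3.8), $e(w^+)\le C(N(v)+de)$. The bound for $\|v\|_\infty$ under (L1) now follows from Lemma 4.1. □

The following theorem is our main result.

**Theorem 4.5** *Assume (A1)–(A3), (2.5), and (L1) or (L2). There are constants $\nu\ge2$ and $\rho_1>0$ such that the following holds.*

*(a) Let (QG) hold, and let $0<\rho\le\min(\rho_0,\rho_1)$. There is $\varepsilon>0$ such that, for $w\in W_\varepsilon$, every minimizer $u$ of $F_w$ on $U_\rho$ lies in $U_{\rho/4}$. In particular, it is a local solution of (QP)$_w$.*

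*(b) Let (SSC$_*$) hold. There is $\varepsilon>0$ such that, for $w\in W_\varepsilon$, the problem (QP)$_w$ has exactly one stationary point $u$, which is its global solution.*

*In both cases $w^+=(x^+,u,y^+)$ belongs to $W$, and*

$$e(w^+)\le\nu\,d(w)\,\omega(e(w))\le\nu\,e(w)\,\omega(e(w)).\tag{4.5}$$

*Under (L2), the constants $\nu,\rho_1,\varepsilon$ do not depend on $\lambda\ge0$. Under (L1) we have in addition, for $p\le r\le\infty$,*

$$\|x^+-x_0\|_\infty+\|u-u_0\|_\infty+\|y^+-y_0\|_r\le C\,d(w)\,(d(w)+\|u_w-u_0\|_r).\tag{4.6}$$

*Proof.* Lemmas 3.3 and 4.4 give (4.5) for every minimizer in (a) and every stationary point in (b). In particular $\|u-u_0\|_1\le C\varepsilon$, which proves (a). Estimate (4.6) follows from Lemma 4.4, (3.8), (3.6) and the identity $y^+-y_0=\beta\eta+h\xi+cv+r_2$.

It remains to prove uniqueness in (b). Let $v$ be the difference of two stationary points. The corresponding differences $\xi,\eta,\zeta$ satisfy (3.5) with $r_i=0$. Adding the two variational inequalities gives (3.7). Under (L2), both points equal $u_0$ outside $E$ by Lemma 4.4. Hence Lemma 4.1 or Theorem 4.2 gives $N(v)\le C|v|_*$. By (3.10),

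$$0\ge(\zeta+2\lambda v,v)=Q_w(v)\ge(\delta-C^2\theta)|v|_*^2.$$

For small $\theta$, and the corresponding $\varepsilon$, this implies $v=0$. □

**Remark.** We have $d(w)\le\|x_w-x_0\|_\infty+C\|y_w-y_0\|_p$. Thus part (b) under (L1) contains Theorem 4.6 of [2]. It also allows the exponent $p$ without the assumption made there that $\varphi_2,b_2$ are affine in $x$. ◇

## 5. Convergence of the SQP method

We consider the following iteration.

**(SQP)** *Given $w_k\in W$, find a solution $u_{k+1}$ of (QP)$_{w_k}$. Let $w_{k+1}$ consist of this control and the associated state and multiplier (3.1).* ◇

Under (SSC$_*$) this is the method of [2]. Under (QG), $u_{k+1}$ is any minimizer on $U_\rho$.

**Theorem 5.1** *Let the assumptions of Theorem 4.5 (a) or (b) hold, and let $\vartheta\in(0,1)$. There is $\varepsilon_1>0$ such that, for every $w_1\in W_{\varepsilon_1}$, the iterates stay in $W_\varepsilon$. In case (b) they are unique. The errors $e_k=e(w_k)$ satisfy*

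$$\omega(e_{k+1})\le2\nu\,\omega(e_k)^2\quad(k\ge1),\qquad e_k\le\vartheta^{2^k}\quad(k\ge2).\tag{5.1}$$

*Under (L2), $\varepsilon_1$ does not depend on $\lambda\ge0$, and for $k\ge2$ and $1\le r<\infty$,*

$$\|x_k-x_0\|_\infty\le\vartheta^{2^k},\qquad\|u_k-u_0\|_r+\|y_k-y_0\|_r\le C\vartheta^{2^k/r}.\tag{5.2}$$

*Under (L1), $w_k\to w_0$ Q-quadratically in $C[0,T]\times L_\infty\times L_\infty$.*

*Proof.* We have $\omega(\nu r\omega(r))\le2\nu\omega(r)^2$. Under (L1) this is trivial. Under (L2) it follows from $\nu r\omega(r)\ge r^2$ and $\log(2+r^{-2})\le2\log(2+r^{-1})$. So (4.5) gives the first inequality in (5.1) whenever $w_k\in W_\varepsilon$.

By (4.5), $e_2\le C\varepsilon_1$. Choose $\varepsilon_1\le\varepsilon$ so small that $2\nu\omega(C\varepsilon_1)\le\vartheta^4$, and that every $w\in W$ with $e(w)\le C\varepsilon_1$ lies in $W_\varepsilon$. By induction, for $k\ge2$ we have $e_k\le e_2$, $w_k\in W_\varepsilon$ and $2\nu\omega(e_k)\le\vartheta^{2^k}$. This proves (5.1).

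Interpolation between $L_1$ and $L_\infty$ gives (5.2). The last assertion follows from (4.6) with $r=\infty$. □

**Remarks.**

1. Since $\omega$ is concave, its composition with a norm is a metric. Thus (5.1) is Q-quadratic convergence in a metric, also for $\lambda=0$.

2. By (2.6) and (3.3), $w_1=w(u_1)$ is an admissible starting point whenever $u_1\in U^{\rm ad}$ is weakly-$*$ close to $u_0$. By (2.6), the convergence also persists if $w_{k+1}$ is replaced by $w(u_{k+1})$ in each step. This is the variant studied in [6].

3. The localization in case (a) can be done without knowing $u_0$. If $\|u_k-u_0\|_1\le\rho/4$, the trust region $\{u\in U^{\rm ad}:\|u-u_k\|_1\le\rho/2\}$ lies between $U_{\rho/4}$ and $U_\rho$. It therefore yields the same minimizers. ◇

We next consider Tikhonov regularization of a problem without control cost.

**Corollary 5.2** *Let $u_0$ satisfy (2.5), (L2) and (SSC$_*$) for $\lambda=0$, with objective $J$. For small $\lambda\ge0$ there are local minimizers $u^\lambda$ of $J+\lambda\|\cdot\|_2^2$ with $u^0=u_0$ and $e(w(u^\lambda))\to0$ as $\lambda\to0$.*

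*Given $\vartheta\in(0,1)$, there are $\lambda_1,\varepsilon_2>0$ with the following property. For all $\lambda\in[0,\lambda_1]$ and $w_1\in W_{\varepsilon_2}$, the SQP iterates of the regularized problem are unique. They satisfy (5.1) and (5.2) with $w(u^\lambda)$ in place of $w_0$, and with constants independent of $\lambda$.*

*Proof.* Let $\hat u$ minimize $J$ on $U_\rho$, and put $\hat w=w(\hat u)$. For $w=\hat w$ and $u=\hat u$ we have $w^+=\hat w$, and (3.2) holds by the variation used in Section 3. For small $\rho$, Lemmas 3.3 (b) and 4.4 give $e(\hat w)\le\nu e(\hat w)\omega(e(\hat w))$. Since $e(\hat w)\le C\rho^{1/p}$, it follows that $e(\hat w)=0$. So $u_0$ is the only minimizer of $J$ on $U_\rho$.

Let $u^\lambda$ minimize $J+\lambda\|\cdot\|_2^2$ on $U_\rho$. Comparison with $u_0$ gives $\|u^\lambda\|_2\le\|u_0\|_2$ and $J(u^\lambda)\to J(u_0)$. Hence $u^\lambda\to u_0$ weakly, and then strongly, in $L_2$. For small $\lambda$, $u^\lambda$ is thus a local minimizer on $U^{\rm ad}$ and satisfies the first order condition. By (2.6), $e(w(u^\lambda))\to0$. Consequently (L2) holds at $w(u^\lambda)$ with the constant $\mu/2$.

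We now take $w(u^\lambda)$ as the reference point. The constants of Sections 3 and 4 do not depend on this choice. Condition (SSC$_*$) entered the proof of Theorem 4.5 (b) only through (3.10), for one sufficiently small $\theta$. This inequality holds for $\lambda=0$ on a fixed neighbourhood of $w_0$. It remains true there for $\lambda>0$, because $Q_w$ increases with $\lambda$. So Theorems 4.5 (b) and 5.1 hold on neighbourhoods of $w(u^\lambda)$ of a fixed radius. For small $\lambda$ these contain a fixed set $W_{\varepsilon_2}$. □

On singular arcs, the sign condition in (L2) is the strict form of a necessary condition. Necessary conditions for singular controls of Caputo systems were obtained by YUSUBOV and MAHMUDOV [21]. We include a proof of the version needed here.

**Lemma 5.3** *Assume (A4) and $\lambda=0$. Let $u$ be a local minimizer of $F_w$ on $U^{\rm ad}$, or let $u$ be a local minimizer of $J$ and $w=w(u)$. Then $ac\ge0$ a.e. on $\{|u|<1\}$.*

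*Proof.* Let $A=\{|u|\le1-1/n\}$. Two-sided variations show that $Q_w(v)\ge0$ for all bounded $v$ that vanish outside $A$. Let $t_0\in(0,T)$ be a density point of $A$, and let $v$ be the indicator function of $A\cap(t_0,t_0+\tau)$.

Fix $1<r<\min(2,1/\alpha)$. The function $z$ in (2.4) vanishes before $t_0$ and satisfies $\|z\|_\infty\le C\tau^\gamma$ and $\|z\|_r\le C\tau$. Hence $\|z\|_2^2\le C\tau^{\gamma(2-r)+r}=o(\tau^{1+\gamma})$. On $(t_0,t_0+\tau)$ we have $z=a(t_0)I_+v+o(\tau^\gamma)$ uniformly. Therefore

$$0\le Q_w(v)=\frac{2a(t_0)c(t_0)}{\gamma(1+\gamma)}\,\tau^{1+\gamma}+o(\tau^{1+\gamma}).\qquad□$$

In the following two examples $\lambda=0$, $k=(t-s)^{-\alpha}$ and $b=u$. The primitive of $v$ is then a multiple of the convolution of $Kv$ with $t^{\alpha-1}$. Hence $|v|_*\le C\|Kv\|_2$.

**Example 5.4** Take any $u_0\in C_c^\infty(0,T)$ with $|u_0|\le1$. Take a smooth $\sigma$ with $\sigma u_0\le0$ that vanishes where $|u_0|<1$. Put $x_0=Ku_0$ and

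$$\varphi=\exp(x-x_0(t))-x+\{x-(Ku_0+K^*u_0)(t)+\sigma(t)\}\,u.$$

Then $y_0=u_0$, $\sigma_0=\sigma$ and $a_0=c_0=h_0=1$. Since the Riesz kernel is positive definite, $Q_0(v)\ge\|Kv\|_2^2$. So (2.5), (L2) and (SSC$_*$) hold. The control has singular arcs, and its active set can be any compact subset of $(0,T)$. ◇

**Example 5.5** Let $\varphi=x^2(2+u)$ and $u_0=0$. Then $J(u)\ge\|Ku\|_2^2$ and $Q_0(v)=4\|Kv\|_2^2$. So (A4), (QG) and (SSC$_*$) hold, but $\sigma_0=0$ and $a_0c_0=0$.

For the constant control $-\tau$, $0<\tau\le1$, the triple $w=w(-\tau)$ has $e(w)\le C\tau$ and $ac=2x_w<0$ on $(0,T]$. By Lemma 5.3, every local solution $u$ of (QP)$_w$ is bang-bang. Thus $\|u-u_0\|_1=T$, however small $\tau$ is. Both parts of Theorem 4.5 therefore fail if (L2) is relaxed to $a_0c_0\ge0$. ◇

## 6. Appendix

**Lemma 6.1** *Let $\theta>0$ and $v\in L_\infty$. Uniformly for $f$ in a compact subset of $C[0,T]$,*
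$$|(f,v)|+|fv|_*\le\theta N(v)+C_\theta|v|_*.$$
*Uniformly for $f$ in a compact subset of $L_1$,*
$$|(f,v)|\le\theta\|v\|_\infty+C_\theta|v|_*.$$

*Proof.* Let $V(t)=\int_0^tv$. For $T-\tau\le t\le T$ we have $|V(T)-V(t)|\le\tau^\alpha N(v)$. Averaging gives $|V(T)|\le\tau^\alpha N(v)+|v|_*/\tau$. For Lipschitz $f$, both claims now follow from $\int_0^tfv=f(t)V(t)-\int_0^tf'V$. In general, use a finite net of Lipschitz functions. □

Let $f$ vanish outside $[0,T]$. Then $\int|t-s|^{-\alpha}|f(s)|\,ds\le N(f)$ for every real $t$, since the integral does not decrease when $t$ is projected onto $[0,T]$. Hence

$$N(j*f)\le\|j\|_{L_1(\mathbb R)}N(f)\qquad\text{for }j\in L_1(\mathbb R).\tag{6.1}$$

**Lemma 6.2** *Let $I=[0,T]$ or $I=\overline\Omega$, and let $0<\kappa_1<1$. Consider a family of kernels on $I\times[0,T]$ with $|S(t,s)|\le C|t-s|^{\kappa_1-1}$, equicontinuous on each set $\{|t-s|\ge\tau\}$, $\tau>0$. Extend $Sf$ by zero outside $I$. For $1\le r<1/(1-\kappa_1)$ and $\theta>0$ we have, uniformly in the family,*
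$$N_r(Sf)\le\theta N(f)+C_\theta|f|_*,\qquad f\in L_\infty.$$

*Proof.* Choose $\kappa_2\in(0,\kappa_1)$ with $(1-\kappa_2)r<1$. The functions $S(t,s)|t-s|^{1-\kappa_2}$ extend by zero to the diagonal, and they form a relatively compact subset of $C(I\times[0,T])$. So there are finitely many continuous kernels $S_i$, vanishing near the diagonal, such that each $S$ satisfies $|S-S_i|\le\theta|t-s|^{\kappa_2-1}$ for some $i$.

Lemma 6.1 gives $\sup|S_if|\le\theta N(f)+C_\theta|f|_*$. Moreover $|(S-S_i)f|\le\theta\,j*|f|$, where $j(t)=|t|^{\kappa_2-1}1_{\{|t|\le T+2\}}$. By Hölder's inequality, $(j*|f|)^r\le\|f\|_1^{r-1}\,j^r*|f|$. So (6.1) gives $N_r(j*|f|)\le CN(f)$. □

The factorization in the next lemma is the classical reduction of a generalized Abel equation; cf. [12].

**Lemma 6.3** *Under (A4), the factorization (4.1) holds on $[0,T]$. The Volterra kernels $S_\pm$ are continuous off the diagonal and bounded by $C|t-s|^{\kappa-1}$. In particular, $K$ is injective. If $z=I_\pm f$ with $f\in L_\infty(0,T)$, then for $l<\infty$ and $\theta>0$,*

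$$\sup_{\mathbb R}|z|=\|z\|_\infty,\qquad\langle z\rangle_l\le\theta\|z\|_\infty+C_{\theta,l}\|z\|_1,\tag{6.2}$$

*where the norms on the right refer to $(0,T)$.*

*Proof.* Put
$$P(t,s)=\frac{\sin\pi\alpha}{\pi}\int_s^t(t-\tau)^{\alpha-1}k_1(\tau,s)\,d\tau.$$
Substitute $\tau=s+\tau'(t-s)$ and use (A4). This shows that $|P|\le C(t-s)^\kappa$, and that $S_+=\partial_tP$ is continuous on $D$ with $|S_+|\le C(t-s)^{\kappa-1}$. Abel's inversion formula gives
$$k_1(t,s)=\int_s^t(t-\tau)^{-\alpha}S_+(\tau,s)\,d\tau.$$
This is the factorization of $K$, and both factors are injective. For $K^*$, apply the same argument to $k(T-s,T-t)$.

By symmetry it suffices to prove (6.2) for $z=I_+f$. This function vanishes for $t<0$. For $t>T$,

$$z(t)=\frac{\sin\pi\gamma}{\pi}\int_0^T\Big(\frac{t-T}{T-s}\Big)^\gamma\frac{z(s)}{t-s}\,ds.$$

This follows from Fubini's theorem and the beta integral

$$\int_{\tau}^T\frac{(s-\tau)^{\gamma-1}}{(T-s)^\gamma(t-s)}\,ds=\frac{\pi}{\sin\pi\gamma}\,\frac{(t-\tau)^{\gamma-1}}{(t-T)^\gamma},\qquad\tau<T<t.$$

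The kernel in the representation of $z(t)$ is positive and has integral $1$ over $(-\infty,T)$. This proves the first claim in (6.2). For $t\ge T+\tau$ and $\tau'>0$, the representation also gives
$$|z(t)|\le C\tau^{-\alpha}(\tau'^{\,\alpha}\|z\|_\infty+\tau'^{\,-\gamma}\|z\|_1).$$
The interval $(T,T+\tau)$ contributes at most $\tau^{1/l}\|z\|_\infty$ to $\langle z\rangle_l$. On $(0,T)$ we interpolate between $L_1$ and $L_\infty$. Choosing first $\tau$ and then $\tau'$ small completes the proof. □

**Lemma 6.4** *Let $f\in L_\infty(0,T)$. Then $N_r(\mathcal Hf)\le C_rN_r(f)$ for $1<r<\infty$. If $\|f\|_\infty\le A$ and $N(f)\le A\epsilon$ with $A,\epsilon>0$, then*
$$N(\mathcal Hf)\le CA\,\epsilon\log(2+1/\epsilon).$$

*Proof.* The weight $|t-\cdot|^{-\alpha}$ belongs to the Muckenhoupt class $A_1$, uniformly in $t$. By HUNT, MUCKENHOUPT and WHEEDEN [14], $\mathcal H$ is of weak type $(1,1)$ and of strong type $(r,r)$, $1<r<\infty$, with respect to such a weight. This gives the first claim.

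For the second let $A=1$. The weak $(1,1)$ and strong $(2,2)$ bounds give
$$\int_{\{|\mathcal Hf|>\tau\}}\psi_t\le C\min(1,\epsilon/\tau,\epsilon/\tau^2).$$
Integrate over $\tau>0$. □

**Lemma 6.5** *(i) If $f\in L_\infty(\mathbb R)$ has compact support, then $I_\pm f\in\mathcal A$ and*

$$\Lambda I_\pm f=\tfrac12(f\pm m\mathcal Hf)\quad\text{on }\mathbb R.\tag{6.3}$$

*The operators $I_\pm$ map bounded subsets of $L_\infty(0,T)$ to bounded families. For $f\in L_\infty(0,T)$,*

$$N(I_\pm f(\cdot+s)-I_\pm f)\le C|s|^\gamma N(f).\tag{6.4}$$

*(ii) Bounded Lipschitz functions belong to $\mathcal A$. Let $f_1,\dots,f_l$ range over a bounded family, and let $\Phi$ be of class $C^2$ on a compact convex set containing the values of $f=(f_1,\dots,f_l)$. Then the functions $\Phi(f)$ form a bounded family. For $f,g\in\mathcal A$,*

$$\Lambda(fg)=f\Lambda g+g\Lambda f-B(f,g).\tag{6.5}$$

*Proof.* (i) The kernel of $I_\pm$ differs from its translate by $s$ by a function of $L_1(\mathbb R)$-norm $2|s|^\gamma/\gamma$. This gives the Hölder bound and, by (6.1), also (6.4).

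The Fourier symbol of $I_\pm$ is
$$\Gamma(\gamma)|\varpi|^{-\gamma}\big(\cos\tfrac{\pi\gamma}2\mp i\operatorname{sign}\varpi\,\sin\tfrac{\pi\gamma}2\big);$$
see [18, §7]. The symbol $c_\gamma\int_{|s|>1/n}(1-\cos\varpi s)|s|^{-1-\gamma}ds$ of $\Lambda_n$ is nonnegative and increases to that of $\Lambda$. So the symbols of $\Lambda_nI_\pm$ converge boundedly to $\frac12(1\mp im\operatorname{sign}\varpi)$. Plancherel's theorem gives (6.3), with convergence in $L_2(\mathbb R)$. Finally, $\mathcal H$ is bounded in $L_r(\mathbb R)$ for $1<r<\infty$.

(ii) The first statement holds because $\gamma<1$. By Taylor's formula,

$$\Phi(f(t))-\Phi(f(s))=\nabla\Phi(f(t))\cdot(f(t)-f(s))+O(\min(1,|t-s|^{2\gamma})).$$

The remainder is integrable against $|t-s|^{-1-\gamma}ds$. Hence $\Lambda_n\Phi(f)-\nabla\Phi(f)\cdot\Lambda_nf$ converges uniformly, and its limit is bounded uniformly in the family. This proves the second statement. The choice $\Phi(f,g)=fg$ gives (6.5). □

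**Lemma 6.6** *Let $f\ge0$ be bounded and continuous on $\mathbb R$. Suppose that $\Lambda_nf\le G_n$ a.e. on $\Omega$, where $G_n\to G$ in $L_2(\Omega)$ and $G\in L_p(\Omega)$. Then*
$$\int\psi_tG\ge-C\langle f\rangle_1,\qquad0\le t\le T.$$

*Proof.* Let $j\ge0$ be a mollifier centred at $t$, with radius less than $1/2$. Put $\Psi=(I_++I_-)j$. By (6.3), $\Lambda\Psi=j\ge0$.

The function $(1-\chi)\Psi$ and its derivative are bounded independently of $t$ and $j$. Hence $\Lambda(\chi\Psi)=j-\Lambda((1-\chi)\Psi)\ge-C$. At points $s$ at distance at least $1$ from $\Omega$, the definition of $\Lambda$ gives $|\Lambda(\chi\Psi)(s)|\le C(1+|s|)^{-1-\gamma}$. Thus

$$\Lambda(\chi\Psi)(s)\ge-C(1+|s|)^{-1-\gamma}\qquad\text{on }\mathbb R.$$

The operator $\Lambda_n$ is symmetric, and $\Lambda_n(\chi\Psi)\to\Lambda(\chi\Psi)$ in $L_1(\mathbb R)$ because $\chi\Psi\in C_c^\infty$. Since $\chi\Psi\ge0$,

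$$\int\chi\Psi\,G\ge\lim_n\int\chi\Psi\,\Lambda_nf=\int f\,\Lambda(\chi\Psi)\ge-C\langle f\rangle_1.$$

As the radius of $j$ tends to zero, $\chi\Psi\to\psi_t$ in $L_{p'}(\Omega)$. □

**Lemma 6.7** *For $f,g\in\mathcal A$,*
$$\|fg\|_{\mathcal A}\le C\big(\|f\|_{\mathcal A}\sup|g|+\|g\|_{\mathcal A}\sup|f|\big).$$

*Proof.* Apply Lemma 6.6 to $f^2$, with $G_n=\Lambda_n(f^2)$. By (6.5), $G=2f\Lambda f-B(f,f)$. As $B(f,f)\ge0$, we obtain
$$N(B(f,f))\le C\|f\|_{\mathcal A}\sup|f|.$$
The Cauchy–Schwarz inequality gives $N(B(f,g))^2\le N(B(f,f))\,N(B(g,g))$. The claim follows from (6.5) and the inequality of the arithmetic and geometric means. □
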